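\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ov{\bar v}
\def\oz{\bar z}
\def\op{\bar p}
\def\ph{\varphi}
\def\lm{\lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Lipschitzian Stability of Variational Systems Built from Arbitrary Lipschitz Functions of One and Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
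We study variational systems whose data need not be directionally differentiable or definable. The data are assumed instead to be \emph{superpositions}: finite formulas made of smooth functions, arbitrary Lipschitz functions of one variable, and an innermost layer of arbitrary Lipschitz functions of two directionally differentiable Lipschitz arguments. We prove that a square superposition is metrically regular if and only if the determinants of its limiting Jacobians have the same nonzero sign. Consequently, Lipschitz-like solution maps of systems with such bases and fully amenable potentials are locally finite-valued, with no nondegeneracy assumption. We deduce the tilt stability conjecture of Drusvyatskiy, Mordukhovich, and Nghia for the sum of such a potential and any finite composition of ${\cal C}^{1,1}$ functions of two variables. For KKT systems with superposition data, the Lipschitz-like property at a local minimizer yields local uniqueness and full stability. The conjecture for general prox-regular functions is not settled here.
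\end{abstract}

\noindent{\bf Keywords} parametric variational systems $\cdot$ Lipschitz-like property $\cdot$ coherent orientation $\cdot$ superpositions $\cdot$ tilt and full stability $\cdot$ Lipschitz quotient mappings

\smallskip
\noindent{\bf Mathematics Subject Classification} 49J52 $\cdot$ 49J53 $\cdot$ 90C31

\section{Introduction}

This paper starts from a question of Mordukhovich and Sarabi \cite{ms} about the \emph{parametric variational system} (PVS)
\begin{equation}\label{pvs}
S(v):=\big\{x\in\R^n\colon\;v\in f(x)+\partial\psi(x)\big\}.
\end{equation}
In their work the base $f$ is strictly differentiable, and the potential is $\psi=\theta\circ\Phi$, where $\theta$ is \emph{convex piecewise linear} (CPWL) and $\Phi$ is ${\cal C}^2$-smooth. They characterized the Lipschitz-like property of $S$ under nondegeneracy. They then asked whether it forces local single-valuedness, as it does for polyhedral variational inequalities by the theorem of Dontchev and Rockafellar \cite{dr96}.

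Much has been learned since. For smooth bases the answer is positive when $\psi$ is CPWL \cite{hjs}, and when $\psi$ is the indicator function of a ${\cal C}^2$-cone reducible set, by a theorem of Ma and Sun \cite{masun}. Composite KKT systems are studied in \cite{go}. For general potentials the answer is negative \cite{kk,masun}. However, Drusvyatskiy, Mordukhovich, and Nghia conjectured that it is positive for the subdifferential of any prox-regular and subdifferentially continuous function at a \emph{local minimizer} \cite[Conjecture~4.7]{dmn}. Ouyang and Milzarek \cite{om} proved this for functions definable in an o-minimal structure.

The proofs in \cite{masun,om} count solutions by topological degree. They therefore need to know that solutions are \emph{isolated} and all have the \emph{same orientation}. This comes either from definability or from Fusek's theorem \cite{fus} on isolated zeros of metrically regular Lipschitz mappings that are \emph{directionally differentiable}. For arbitrary Lipschitz mappings, isolatedness is the discreteness problem for Lipschitz quotients \cite{bjlps}, which has a positive answer in the plane \cite{jlps}. A single loss or activation function with irregular curvature is enough to put a model outside the first two settings.

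Our main result, Theorem~\ref{main}, gives isolatedness and a common orientation in every dimension under an assumption of a different kind. We put no restriction on how irregular the Lipschitz ingredients of a formula are, and restrict only the number and the kind of their arguments. The resulting class of \emph{superpositions} (Definition~\ref{sup}) contains all directionally differentiable Lipschitz mappings. It also contains all feedforward networks with arbitrary Lipschitz activation functions of one variable, and the gradients of all finite compositions of ${\cal C}^{1,1}$ functions of two variables. Its members can fail to be directionally differentiable on a dense set of full Hausdorff dimension. For this class we show that metric regularity is equivalent to \emph{coherent orientation}, the determinant condition familiar from piecewise affine mappings \cite{rob92,sch}.

The applications are as follows.
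\begin{itemize}
\item Let $f$ be a superposition and let $\psi$ be fully amenable, or more generally satisfy assumption (A) of Section~4. Then the Lipschitz-like property of \eqref{pvs} has a pointwise determinant characterization and implies that $S$ is locally finite-valued (Theorem~\ref{pvs1}).
\item Under the same assumptions, with $f=\nabla\ph_0$, the conjecture of \cite{dmn} holds for $\ph_0+\psi$ (Theorem~\ref{tilt}). The case $\ph_0=0$ contains the definable case of \cite{om}.
\item The question of \cite{ms} has a positive answer if the multiplier is unique and the base is a superposition that is Fr\'echet differentiable at the reference point (Theorem~\ref{cpwl}).
\item For composite problems with superposition data, the Lipschitz-like property of the KKT map at a local minimizer implies its local single-valuedness and full stability of the minimizer (Theorem~\ref{kkt1}).
\end{itemize}

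The proof of the main result removes the nonsmooth ingredients one at a time. If the orientation changes, there are arbitrarily small balls on which the Jacobian determinant has mean zero, and this property survives magnification. We place such balls where one ingredient is almost linear. When this is impossible, the orientation depends on at most two coordinates, and a separate argument applies. That argument uses the planar theorem of \cite{jlps} and a choice of almost maximal derivatives, a device familiar from the differentiability theory of Lipschitz functions \cite{pre}. The final passage from degree one to uniqueness follows the same plan as in \cite{masun,om}.

Section~2 defines superpositions and collects the known facts that we use. Section~3 proves the orientation theorem. Section~4 applies it to PVS and tilt stability, and Section~5 to KKT systems. Section~6 states what remains unproved. Our terminology is that of \cite{rw}, and $\B_r(x)$ denotes a closed Euclidean ball.

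\section{Basic Definitions and Preliminaries}

A mapping $S$ is \emph{Lipschitz-like} around $(\ov,\ox)\in\gph S$ if there are $\ell\ge0$ and neighborhoods $V$ of $\ov$ and $U$ of $\ox$ with
$$
S(v)\cap U\subset S(v')+\ell\|v-v'\|\B_1(0)\quad\mbox{for all }\;v,v'\in V.
$$
This is equivalent to metric regularity of $S^{-1}$. We call a mapping \emph{B-differentiable} on an open set if it is Lipschitz there and has one-sided directional derivatives at every point in every direction. Such mappings are closed under composition.

\begin{definition}{\bf(superpositions).}\label{sup}
The \emph{superpositions} near $\ox\in\R^n$ form the smallest class of real functions, defined on neighborhoods of $\ox$, with the following properties.
\begin{itemize}
\item[(S1)] It contains $g(p_1,p_2)$ whenever $g\colon\R^2\to\R$ is Lipschitz and $p_1,p_2$ are B-differentiable near $\ox$.
\item[(S2)] With $y_1,\ldots,y_q$ it contains $h(y_1,\ldots,y_q)$ for every ${\cal C}^1$ function $h$.
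\item[(S3)] With $y$ it contains $g(y)$ for every Lipschitz function $g\colon\R\to\R$.
\end{itemize}
A mapping is a superposition if its components are. A mapping $f$ is \emph{admissible} at $\ox$ if, for every $\ve>0$, there is a superposition $f_\ve$ such that $f-f_\ve$ is $\ve$-Lipschitz on some neighborhood of $\ox$.
\end{definition}

Every mapping that is strictly differentiable at $\ox$ is admissible there. Both classes are preserved under composition on the right with a B-differentiable mapping.

Given any null set $N\subset\R$, there is a Lipschitz function $g$ that is nondifferentiable on $N$. Unequal one-sided derivatives occur at only countably many points. Thus already $g(\la a,x\ra)$ can fail to be directionally differentiable on a dense set of Hausdorff dimension $n$.

\begin{proposition}{\bf(gradients of compositions).}\label{grad}
Let $\ph_0$ be a finite composition of real ${\cal C}^{1,1}$ functions, each of which has at most two variables or has a B-differentiable gradient. Then $\nabla\ph_0$ is a superposition.
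\end{proposition}
\begin{proof}
Let $\rho_j$ be the functions in the composition, and let $u_j(x)$ be the vector of arguments of $\rho_j$. Each $u_j$ is ${\cal C}^1$-smooth. By the chain rule, the partial derivatives of $\ph_0$ are polynomials in the functions $(\partial_i\rho_j)\circ u_j$. Each of these is of the form (S1), and so (S2) applies.
\end{proof}

Let $\Omega\subset\R^n$ be open and let $F\colon\Omega\to\R^n$ be Lipschitz. We write $J_F:=\det\nabla F$, and we denote by $\overline\nabla F(\ox)$ the set of limits of $\nabla F(x_k)$ along points of differentiability $x_k\to\ox$. We say that $F$ is \emph{coherently oriented at} $\ox$ if the determinants of all matrices in $\overline\nabla F(\ox)$ have the same nonzero sign. We say that $F$ is \emph{coherent on} an open set if $J_F>0$ a.e.\ on it or $J_F<0$ a.e.\ on it. If $x$ is isolated in $F^{-1}(F(x))$, then $\ind(F,x)$ is the local Brouwer degree.

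The mapping $F$ is a \emph{quotient mapping} if there is $c>0$ such that
\begin{equation}\label{cov}
\B_{cr}(F(x))\subset F(\B_r(x))\quad\mbox{whenever }\;\B_r(x)\subset\Omega.
\end{equation}
By \cite[Theorem~9.43]{rw}, $F^{-1}$ is Lipschitz-like around $(F(\ox),\ox)$ exactly when $F$ is a quotient mapping near $\ox$. Inclusion \eqref{cov} gives $\|\nabla F(x)^{-1}\|\le1/c$ and $|J_F(x)|\ge c^n$ at every point of differentiability.

We use the following published results.
\begin{itemize}
\item[(F1)] If mappings $F_k$ with a common Lipschitz constant converge locally uniformly to $F$, then $J_{F_k}\to J_F$ weak$^*$ in $L^\infty$; see \cite[Chapter~8]{dac}.
\item[(F2)] Let $F$ be Lipschitz on an open connected set, with $\sigma J_F\ge\delta>0$ a.e.\ for some $\sigma\in\{-1,1\}$. Then $F$ has discrete fibers, $\sigma\ind(F,x)\ge1$ for all $x$, and $F$ is a quotient mapping near each point. The closed set where $F$ is not a local homeomorphism has topological dimension at most $n-2$. For $n=1$ this is elementary. For $n\ge2$ see \cite[Section~I.4]{ric} and \cite[Lemma~4.6]{mv}.
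\item[(F3)] Quotient mappings $\R^d\to\R^d$ with $d\le2$ are coherent. For $d=1$ they are monotone. For $d=2$ they are complex polynomials composed with homeomorphisms \cite{jlps}, and so their local degrees have one sign.
\item[(F4)] If an isolated critical point of a ${\cal C}^1$ function is a local minimizer, then the gradient has local degree one there \cite{am}.
\end{itemize}

For any mapping $F$ put
$$
F_{x,r}(\xi):=\frac{F(x+r\xi)-F(x)}{r}.
$$
Suppose that the domains of $F_{x_k,r_k}$ exhaust $\R^n$. A \emph{blow-up} of $F$ along $(x_k,r_k)$ is a locally uniform limit of a subsequence of these mappings. Blow-ups of Lipschitz mappings exist by the Arzel\`a--Ascoli theorem. Since closed balls are compact, blow-ups of a quotient mapping satisfy \eqref{cov} on $\R^n$ with the same $c$.

A ball is \emph{balanced} for $F$ if the integral of $J_F$ over it is zero. We denote by $Y(F)$ the set of points having no neighborhood on which $F$ is coherent. This set is closed in $\Omega$, and $F$ is coherent on every open connected set that misses it. In particular, every balanced ball meets $Y(F)$.

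\begin{lemma}{\bf(balanced balls).}\label{bal}
Let $F$ be a quotient mapping on $\Omega$.

{\bf(i)} If a path in $\Omega$ joins two Lebesgue points of $J_F$ with opposite signs, then for every small $r>0$ there is a balanced ball of radius $r$ centered on the path.

{\bf(ii)} If the balls $\B_{r_k}(x_k')$ are balanced and $\|x_k-x_k'\|\le r_k$, then no blow-up along $(x_k,r_k)$ is coherent on $\R^n$.

{\bf(iii)} If $F_{x_k,r_k}\to G$ and infinitely many of these mappings are coherent with sign $\sigma$ on an open set, then so is $G$.
\end{lemma}
\begin{proof}
The integral of $J_F$ over $\B_r(x)$ is continuous in $x$, which gives (i). In (ii), fact (F1) shows that the blow-up has a balanced unit ball. Assertion (iii) follows from (F1) and the bound $|J_F|\ge c^n$.
\end{proof}

\section{Coherent Orientation of Superpositions}

We first treat mappings that are affine, with a common linear part, on a family of parallel hyperplanes. Points of $\R^n$ are written as $(t,z)\in\R\times\R^{n-1}$. A \emph{gap} of a closed set $T\subset\R$ is a component of $\R\setminus T$.

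\begin{lemma}{\bf(flat interfaces).}\label{flat}
Let $n\ge2$, let $F\colon\R^n\to\R^n$ be a quotient mapping, and let $T\subset\R$ be closed and nonempty. Suppose that $F$ is coherent on $I\times\R^{n-1}$ for every gap $I$, and that for some matrix $B$
$$
F(t,z)=F(t,0)+Bz\quad\mbox{for all }\;t\in T,\;z\in\R^{n-1}.
$$
Then $F$ is coherent on $\R^n$.
\end{lemma}
\begin{proof}
After a linear change of the target, the first row of $B$ is zero. Put $m(t):=F_1(t,0)$ for $t\in T$. Given a gap $I$ with a finite endpoint $a$, extend $F$ from the slab over $I$ across the hyperplane $t=a$ by
$$
\widehat F(2a-t,z):=\big(2m(a)-F_1(t,z),F_2(t,z),\ldots,F_n(t,z)\big),\quad t\in I.
$$
The extension is Lipschitz, and the two reflections leave the Jacobian determinant unchanged. Thus (F2) applies to $\widehat F$. Its fibers are discrete, so $B$ is injective. If there are no gaps, $B$ is injective because $J_F\ne0$ a.e. After a further linear change of the target we may assume that $Bz=(0,z)$. Let $\sigma_I$ be the sign of $J_F$ over $I$ in these coordinates.

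\smallskip
\noindent{\bf Fact 1:} \emph{For every $z$ in an open dense subset of $\R^{n-1}$ we have}
$$
\sigma_I(t-a)\big(F_1(t,z')-m(a)\big)>0\quad\mbox{\emph{for all }}(t,z')\mbox{\emph{ near }}(a,z)\mbox{\emph{ with }}t\in I.
$$
By the dimension bound in (F2), $\widehat F$ is a local homeomorphism at $(a,z)$ for an open dense set of $z$. It acts on the hyperplane $t=a$ as a translation. Local injectivity therefore shows that $\widehat F_1\ne m(a)$ at all nearby points off this hyperplane. Hence $\widehat F_1-m(a)$ has there the sign of $\epsilon(t-a)$, for some $\epsilon\in\{-1,1\}$.

Consider the straight-line homotopy from $\widehat F-\widehat F(a,z)$ to $(t,z')\mapsto(\epsilon(t-a),z'-z)$. Its first component vanishes only for $t=a$, where the two mappings agree. Its only zero near $(a,z)$ is thus $(a,z)$ itself. So $\ind(\widehat F,(a,z))=\epsilon$, and (F2) gives $\epsilon=\sigma_I$.

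\smallskip
\noindent{\bf Fact 2:} \emph{Over a bounded gap $I=(a,b)$, all values of $F_1$ lie between $m(a)$ and $m(b)$.}

The function $F_1$ is bounded on the slab. Suppose that its supremum exceeds $\max\{m(a),m(b)\}$. By Lipschitz continuity, a maximizing sequence eventually stays at a distance greater than some $\delta>0$ from both boundary hyperplanes. Then \eqref{cov} increases its values by $c\delta$ within the slab, a contradiction. The infimum is treated in the same way.

\smallskip
The two facts give $\sigma_I(m(b)-m(a))>0$ for every bounded gap. Extend $m$ affinely across bounded gaps, and with slope $\sigma_I$ across unbounded ones. The extended function is Lipschitz, and
\begin{equation}\label{sign}
\sgn J_F(t,z)=\sgn m'(t)\quad\mbox{for a.e. }(t,z).
\end{equation}
Over the gaps this holds by construction. If $t$ is a nonisolated point of $T$ and both derivatives exist, then $J_F(t,z)=\partial_tF_1(t,z)=m'(t)$.

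Suppose that $m$ has a local minimum at $t_0$. Then $t_0\in T$. Choose $z$ satisfying Fact~1 for each of the at most two gaps that end at $t_0$. On a side of $t_0$ occupied by such a gap, Fact~1 gives $F_1\ge m(t_0)$ near $(t_0,z)$. On a side from which $T$ accumulates at $t_0$, Fact~2 gives the same inequality. So $F_1$ has a local minimum, contrary to \eqref{cov}. Local maxima of $m$ are excluded likewise. Hence $m$ is monotone, and \eqref{sign} completes the proof.
\end{proof}

A \emph{circuit} is a mapping $F\colon\R^n\to\R^n$ of the form
$$
F(x)=C(x,y_1,\ldots,y_q),\qquad y_j=g_j(u_j),\qquad u_j=A_j(x,y_1,\ldots,y_{j-1}).
$$
Here $C$ and the $A_j$ are linear, and each \emph{gate} $g_j$ is a real Lipschitz function on $\R$ or on $\R^2$. The input $u_j$ of a bivariate gate is required to be a linear function of $x$ alone.

The mapping $F_{x,r}$ is the circuit with the same matrices and with the gates $(g_j)_{u_j(x),r}$. Therefore every blow-up of a circuit is a circuit whose gates are blow-ups of the original ones. An affine gate can be eliminated by substitution, after normalizing by $F_{0,1}$.

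\begin{proposition}{\bf(orientation of circuits).}\label{circ}
Every circuit that is a quotient mapping on $\R^n$ is coherent.
\end{proposition}
\begin{proof}
Suppose not, and let $F$ be a counterexample with the fewest gates. It has at least one gate. Minimality and Lemma~\ref{bal}(ii) give the following principle:
\begin{equation}\label{min}
\mbox{no gate becomes linear in a blow-up of $F$ along balanced balls.}
\end{equation}
Call a gate \emph{primary} if its input is a linear function $\pi x$ of $x$. The first gate and all bivariate gates are primary. We may assume that each such $\pi$ is surjective. Indeed, a gate with $\pi=0$ can be eliminated, and a bivariate gate whose $\pi$ has rank one can be regarded as univariate.

\smallskip
\noindent{\bf Step 1:} \emph{Let $g(\pi x)$ be a primary gate. Suppose that $\pi x_k=\pi x_k'$ and $r_k>0$, and that $F_{x_k,r_k}\to G$ and $F_{x_k',r_k}\to G'$. Then there is a function $\sigma$ such that $\sgn J_G=\sgn J_{G'}=\sigma\circ\pi$ a.e.}

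No bound on $\|x_k-x_k'\|/r_k$ is assumed here. Passing to a subsequence, let $g^k:=g_{\pi x_k,r_k}$ converge to $g^\infty$. If the assertion fails, the theorems of Fubini and Rademacher provide a point $s$ at which $g^\infty$ is differentiable, together with points $\xi^+,\xi^-\in\pi^{-1}(s)$. Each of $\xi^\pm$ is a Lebesgue point of $J_G$ or of $J_{G'}$, with the indicated sign.

Take $\rho_i\downarrow0$ so small that the corresponding integrals over $\B_{\rho_i}(\xi^\pm)$ have these signs. Using (F1), choose $k=k_i$ so large that the signs persist when $G$ and $G'$ are replaced by $F_{x_k,r_k}$ and $F_{x_k',r_k}$. Require also that
\begin{equation}\label{diag}
|g^{k_i}-g^\infty|\le\rho_i/i\quad\mbox{on }\;\B_1(s).
\end{equation}
Then $J_F$ has integrals of opposite signs over two balls of radius $\rho_ir_{k_i}$. Both centers lie in the affine subspace $\pi^{-1}(\pi x_{k_i}+r_{k_i}s)$. Hence some balanced ball of this radius is centered in that subspace. Rescaling at this ball replaces the gate by $(g^{k_i})_{s,\rho_i}$, which converges to the linear function $\nabla g^\infty(s)$ by \eqref{diag}. This contradicts \eqref{min}.

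Taking $x_k=x_k'=0$ and $r_k=1$, we see in particular that $\sgn J_F$ is a.e.\ a function of $\pi x$.

\smallskip
\noindent{\bf Step 2:} \emph{There are two bivariate gates whose input maps have different kernels.}

Suppose not. Let $\pi$ be the input map of a bivariate gate if there is one, and of the first gate otherwise. Put $K:=\ker\pi$. We claim that every input $u_j$ is invariant under translations by $K$.

If not, let $j$ be the first index for which invariance fails. The gate $g_j$ is then univariate, and $u_j$ is the sum of a linear function and a $K$-invariant function. So there is $e\in K$ with
$$
u_j(x+\tau e)=u_j(x)+\tau\quad\mbox{for all }x\mbox{ and }\tau.
$$
Each level set $\{u_j=s\}$ is path connected, because it is the image of $\R^n$ under $x\mapsto x+(s-u_j(x))e$.

By Step~1 and Fubini's theorem, there is a line parallel to $e$ on which a.e.\ point is a Lebesgue point of $J_F$ with positive sign. There is another such line with negative sign. Therefore, for a.e.\ $s$, the level set $\{u_j=s\}$ contains Lebesgue points of both signs. Choose such an $s$ at which $g_j$ is differentiable. Lemma~\ref{bal}(i) gives balanced balls centered on this level set with radii tending to zero. The gate $g_j$ becomes linear along them, contrary to \eqref{min}. The claim follows.

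Consequently $F(x+\xi)=F(x)+M\xi$ for all $\xi\in K$, where $M$ is linear. Since $J_F\ne0$ a.e., $M$ is injective on $K$. Hence $F$ induces a Lipschitz mapping
$$
\overline F\colon\R^n/K\to\R^n/MK
$$
between spaces of the same dimension, which is at most two. It inherits \eqref{cov}. In adapted bases $\nabla F$ is block triangular, so $J_F(x)$ is a fixed nonzero multiple of $J_{\overline F}(x+K)$. By (F3), $F$ is coherent, a contradiction.

\smallskip
\noindent{\bf Step 3:} \emph{The orientation depends on one coordinate only.}

Let $\pi_1,\pi_2$ be the input maps found in Step~2. The subspace $W:=\ker\pi_1+\ker\pi_2$ has codimension at most one. By Step~1, $\sgn J_F$ is a.e.\ invariant under each translation from $W$. Since it is not constant, $W$ is a hyperplane. Choose orthogonal coordinates $(t,z)$ with $W=\{t=0\}$. Then $\sgn J_F$ is a.e.\ a function of $t$, and
$$
Y(F)=T\times\R^{n-1}\quad\mbox{for a nonempty closed set }\;T\subset\R.
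$$

Moreover, suppose that the rescalings at $((t_k,z_k),r_k)$ and at $((t_k,z_k'),r_k)$ converge to $G$ and $G'$. Then
\begin{equation}\label{same}
\sgn J_G=\sgn J_{G'}\quad\mbox{a.e.}
\end{equation}
To see this, join the two centers by a step in $\ker\pi_1$ followed by a step in $\ker\pi_2$. Take a blow-up at the intermediate points and apply Step~1 twice.

\smallskip
\noindent{\bf Step 4:} \emph{Construction of a blow-up with flat interfaces.}

We use the Frobenius norm on matrices. Put
$$
\mu:=\sup_{t\in T}\;\operatorname*{ess\,sup}_{z\in\R^{n-1}}\|\nabla_zF(t,z)\|.
$$
By Lebesgue's theorem, there are $a_k\in T$ and cubes $Q_k\subset\R^{n-1}$ such that the mean of $\nabla_zF(a_k,\cdot)$ over $Q_k$ tends to a matrix $B$ with $\|B\|=\mu$. The mean $B_k(t)$ of $\nabla_zF(t,\cdot)$ over $Q_k$ is continuous in $t$, since it is a boundary integral of $F(t,\cdot)$. Hence there are open intervals $I_k\ni a_k$ and numbers $\ve_k\to0$ such that
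\begin{equation}\label{L2}
\frac1{|Q_k|}\int_{Q_k}\|\nabla_zF(t,z)-B\|^2\,dz\le2\mu^2-2\la B,B_k(t)\ra\le\ve_k\quad\mbox{for all }\;t\in T\cap I_k.
\end{equation}

Both signs of $J_F$ occur over $I_k$. By Lemma~\ref{bal}(i), there are arbitrarily small balanced balls centered on a fixed segment in $I_k\times\R^{n-1}$. Each of them meets $Y(F)$. We can thus choose a point $(t_k,z_k')$ with $t_k\in T$ in a balanced ball of radius $r_k$, in such a way that $[t_k-kr_k,t_k+kr_k]\subset I_k$ and the side of $Q_k$ is at least $kr_k$.

Pass to a subsequence along which the rescalings at $((t_k,z_k'),r_k)$ converge to some $G'$. By Lemma~\ref{bal}(ii), $G'$ is not coherent. We may also assume that the sets $T_k:=(T-t_k)/r_k$ converge in the Painlev\'e--Kuratowski sense to a closed set $T_\infty\ni0$. Take a dense sequence $(\tau_i)$ in $T_\infty$ and points $\tau_{ik}\in T_k$ with $\tau_{ik}\to\tau_i$.

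Fix an integer $N$. For large $k$, divide $Q_k$ into congruent cubes with side between $2Nr_k$ and $4Nr_k$. Sum \eqref{L2} over $t=t_k+r_k\tau_{ik}$ for $i\le N$, and average over these cubes. For the center $z_k$ of one of them, the rescaling $F^k$ at $((t_k,z_k),r_k)$ satisfies
$$
\sum_{i=1}^N\int_{[-N,N]^{n-1}}\|\nabla_zF^k(\tau_{ik},z)-B\|^2\,dz\le N(4N)^{n-1}\ve_k.
$$
Choose $k=k_N$ increasing so fast that the right-hand side tends to zero, and let $G$ be a blow-up along this sequence. Then $G(t,z)=G(t,0)+Bz$ for $t=\tau_i$, and by continuity for all $t\in T_\infty$.

A compact subinterval of a gap of $T_\infty$ misses $T_k$ for large $k$. By Lemma~\ref{bal}(iii), $G$ is therefore coherent over each gap. Lemma~\ref{flat} now shows that $G$ is coherent on $\R^n$. Since $G'$ is not, this contradicts \eqref{same}.
\end{proof}

We can now prove the main result.

\begin{theorem}{\bf(metric regularity and coherent orientation).}\label{main}
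Let $F$ map a neighborhood of $\ox\in\R^n$ into $\R^n$ and be admissible at $\ox$. Then the following are equivalent.

{\bf(i)} $F^{-1}$ is Lipschitz-like around $(F(\ox),\ox)$.

{\bf(ii)} $F$ is coherently oriented at $\ox$.

\noindent In this case $\ox$ is isolated in $F^{-1}(F(\ox))$, and $\kappa:=|\ind(F,\ox)|\ge1$. For every small open ball $U$ centered at $\ox$ and all $v$ close enough to $F(\ox)$, the set $F^{-1}(v)\cap U$ has between one and $\kappa$ points. It has exactly $\kappa$ points for a.e.\ such $v$. In particular, $F^{-1}$ has a Lipschitzian single-valued localization if and only if $\kappa=1$.
\end{theorem}
\begin{proof}
The case $n=1$ is elementary, so let $n\ge2$. Implication (ii)$\Rightarrow$(i) follows from (F2). For the converse, suppose first that $F$ is a superposition. Take an open ball $\Omega$ around $\ox$ on which its formula and \eqref{cov} are valid. Let $P$ be the mapping that lists all the B-differentiable functions used in (S1), extended to a Lipschitz mapping on $\R^n$. Assume, for a contradiction, that $Y:=Y(F)$ is nonempty.

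\smallskip
\noindent{\bf Step 1:} \emph{There is $y_0\in Y$ such that $P_{y,r}\to Q:=P'(y_0;\cdot)$ locally uniformly as $y\to y_0$ in $Y$ and $r\downarrow0$.}

Let $d$ metrize locally uniform convergence. The sets
$$
E_{im}:=\big\{y\in Y\colon\;d(P_{y,r},P_{y,s})\le1/i\;\mbox{ for all }\;0<r,s\le1/m\big\}
$$
are closed in $Y$. For each $i$ they cover $Y$, by B-differentiability. The space $Y$ is locally compact. Baire's theorem thus gives $y_0\in Y$ that lies, for every $i$, in the relative interior of some $E_{im}$. For $y$ in that interior and $r\le1/m$ we have
$$
d(P_{y,r},Q)\le2/i+d(P_{y,1/m},P_{y_0,1/m}).
$$
The last term tends to zero as $y\to y_0$, which proves the claim.

\smallskip
\noindent{\bf Step 2:} \emph{The set $Y$ is empty.}

By Lemma~\ref{bal}(i), there are balanced balls of radii $r_k\to0$ shrinking to $y_0$. Pick $y_k\in Y$ in the $k$th ball and, along a subsequence, let $F_{y_k,r_k}\to G$. By Lemma~\ref{bal}(ii), $G$ is not coherent.

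Let $\xi\in Y(G)$. By Lemma~\ref{bal}(iii), there are $\xi_k\to\xi$ with $y_k+r_k\xi_k\in Y$. Apply Step~1 to both sides of the identity
$$
P_{y_k+r_k\xi_k,r_k}=P_{y_k,r_k}(\xi_k+\cdot)-P_{y_k,r_k}(\xi_k).
$$
We find that $Y(G)$ is contained in
$$
V:=\big\{\xi\in\R^n\colon\;Q(\xi+\eta)=Q(\xi)+Q(\eta)\;\mbox{ for all }\eta\big\}.
$$
This set is an additive group. It is a linear subspace because $Q$ is positively homogeneous.

If $V=\R^n$, then $Q$ is linear. Along a further subsequence, the rescaled Lipschitz functions in (S1) and (S3) converge. The rescaled ${\cal C}^1$ functions in (S2) converge to linear functions. Thus $G$ is a circuit, contrary to Proposition~\ref{circ}.

Otherwise $V$ lies in a hyperplane. Then $G$ is coherent on each of the two open half-spaces, with opposite signs. Choose a point of the hyperplane at which the restriction of $G$ to it is differentiable, and blow up $G$ there with radii tending to zero. The two signs persist by Lemma~\ref{bal}(iii), and the limit is linear on the hyperplane. This contradicts Lemma~\ref{flat} with $T=\{0\}$.

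Hence $Y=\emptyset$, and $F$ is coherent on $\Omega$.

\smallskip
\noindent{\bf Step 3:} \emph{Admissible mappings and the count of solutions.}

Let $F$ be admissible and satisfy \eqref{cov} near $\ox$. Choose a superposition $F_\ve$ as in Definition~\ref{sup} with $\ve<c$. It is a quotient mapping near $\ox$, since metric regularity persists under such perturbations \cite[Theorem~3F.1]{dr}. So $F_\ve$ is coherent near $\ox$. At a.e.\ nearby point, all matrices on the segment from $\nabla F$ to $\nabla F_\ve$ are nonsingular. Hence $F$ is coherent near $\ox$ as well, say with sign $\sigma$.

By (F2), the fibers are discrete and all local degrees have sign $\sigma$. At every point of differentiability the local degree equals $\sgn J_F$. Thus $\sigma J_F\ge c^n$ at all such points, which gives (ii).

For $U$ and $v$ as in the statement, the local degrees at the points of $F^{-1}(v)\cap U$ add up to $\sigma\kappa$. So this set has between one and $\kappa$ points. Lipschitz mappings preserve null sets. Hence, for a.e.\ $v$, all these points are points of differentiability, and each contributes exactly $\sigma$. Finally, a single-valued localization of a Lipschitz-like mapping is Lipschitz near the reference point.
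\end{proof}

\section{Parametric Variational Systems with Nonsmooth Bases}

We return to \eqref{pvs}. Fix $(\ov,\ox)\in\gph S$, put $\op:=\ov-f(\ox)$, and impose the following assumption on the lower semicontinuous potential.
\begin{itemize}
\item[(A)] The function $\psi$ is prox-regular and subdifferentially continuous at $\ox$ for $\op$, and $\partial\psi$ is proto-differentiable at all points of its graph near $(\ox,\op)$.
\end{itemize}
Every fully amenable function satisfies (A); see \cite[13.32 and 13.41]{rw}. This includes $\psi=\theta\circ\Phi$ with $\theta$ CPWL and $\Phi\in{\cal C}^2$, under only the first-order qualification condition
\begin{equation}\label{qc}
N_{\dom\theta}(\Phi(\ox))\cap\ker\nabla\Phi(\ox)^*=\{0\}.
\end{equation}

Add to $\psi$ the indicator function of a small ball around $\ox$, and fix a small $\tau>0$. By \cite[13.37]{rw}, the proximal mapping $P$ of $\tau\psi$ is single-valued and Lipschitz near $\oz:=\ox+\tau\op$. Moreover, $z\mapsto(P(z),(z-P(z))/\tau)$ parametrizes $\gph\partial\psi$ near $(\ox,\op)$.

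Locally, $\gph P$ is thus an invertible linear image of $\gph\partial\psi$. By \cite[9.50]{rw}, the last condition in (A) says exactly that $P$ is B-differentiable near $\oz$. In particular, that condition is automatic for definable $\psi$, because bounded definable difference quotients converge.

Define the \emph{normal map}
\begin{equation}\label{nm}
F(z):=f(P(z))+\tau^{-1}(z-P(z)).
\end{equation}

\begin{theorem}{\bf(characterization of Lipschitzian stability for PVS).}\label{pvs1}
Let $f$ be admissible at $\ox$ and let {\rm(A)} hold. Then $S$ is Lipschitz-like around $(\ov,\ox)$ if and only if the mapping \eqref{nm} is coherently oriented at $\oz$. In this case $\ox$ is isolated in $S(\ov)$, and $S$ has a localization whose values have at most $\kappa:=|\ind(F,\oz)|$ points. It has a Lipschitzian single-valued localization if and only if $\kappa=1$.
\end{theorem}
\begin{proof}
The mapping $F$ is admissible at $\oz$. The mapping $z\mapsto(F(z),P(z))$ is a Lipschitz parametrization of $\gph S$ near $(\ov,\ox)$. Its inverse is the Lipschitz mapping $(v,x)\mapsto x+\tau(v-f(x))$. Therefore $S$ is Lipschitz-like if and only if $F^{-1}$ is, and their values are locally in bijection. Now apply Theorem~\ref{main}.
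\end{proof}

The case $\kappa>1$ does occur, as is known from Kummer's piecewise quadratic example; see \cite{kk}. For a short version, let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum zero. Take $\psi=0$ and $f(x)=\sum_j|\la a_j,x\ra|a_j$. Every Jacobian of $f$ has the form $\pm(\frac32I-2a_ja_j^*)$, with determinant $-\frac34$. So $S$ is Lipschitz-like around the origin, although $f(x)=f(-x)$.

The next two theorems give conditions under which $\kappa=1$. The first relies on a standard property of Moreau envelopes, stated in a form that also serves in Section~5.

\begin{lemma}{\bf(degree at a minimizer).}\label{env}
Let $\ox$ minimize $\ph$ over a neighborhood $U$, with $\ph(\ox)$ finite, and let $\ve>0$. Let $G$ be continuous near $\ox$ with an isolated zero at $\ox$. Suppose that for every $\xi$ near $\ox$ the points $v:=G(\xi)$ and $x:=\xi-\ve v$ satisfy
\begin{equation}\label{pr}
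\ph(x')\ge\ph(x)+\la v,x'-x\ra-\frac1{4\ve}\|x'-x\|^2\quad\mbox{for all }\;x'\in U.
\end{equation}
Then $\ind(G,\ox)=1$.
\end{lemma}
\begin{proof}
By \eqref{pr}, the infimum
$$
e(\xi):=\inf_{x'\in U}\Big\{\ph(x')+\frac1{2\ve}\|x'-\xi\|^2\Big\}
$$
is attained at $x$. Testing $e(\xi')$ with the same point gives
$$
e(\xi')-e(\xi)\le\la G(\xi),\xi'-\xi\ra+\frac1{2\ve}\|\xi'-\xi\|^2.
$$
Interchanging $\xi$ and $\xi'$ and using the continuity of $G$, we obtain $\nabla e=G$. Since $e\ge\ph(\ox)=e(\ox)$, fact (F4) applies.
\end{proof}

Recall that $\ox$ is a \emph{tilt-stable} local minimizer of $\ph$ if, for some $\gamma>0$, the minimizer of $\ph-\la v,\cdot\ra$ over $\B_\gamma(\ox)$ is unique and Lipschitz in $v$ near zero, and equals $\ox$ for $v=0$.

\begin{theorem}{\bf(metric regularity and tilt stability).}\label{tilt}
Let $\ph=\ph_0+\psi$ and $0\in\partial\ph(\ox)$. Suppose that $\nabla\ph_0$ is admissible at $\ox$, as it is for $\ph_0$ from Proposition~\ref{grad}. Suppose also that {\rm(A)} holds with $\op=-\nabla\ph_0(\ox)$. Then the following are equivalent.

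{\bf(i)} $\ox$ is a local minimizer of $\ph$, and $(\partial\ph)^{-1}$ is Lipschitz-like around $(0,\ox)$.

{\bf(ii)} $\ox$ is a local minimizer of $\ph$, and $(\partial\ph)^{-1}$ has a Lipschitzian single-valued localization around $(0,\ox)$.

{\bf(iii)} $\ox$ is a tilt-stable local minimizer of $\ph$.
\end{theorem}
\begin{proof}
Here $(\partial\ph)^{-1}$ is the mapping \eqref{pvs} with $f=\nabla\ph_0$. The function $\ph$ is prox-regular and subdifferentially continuous at $\ox$ for zero. Implication (iii)$\Rightarrow$(i) is therefore contained in \cite[Theorem~1.3]{pr98}.

Assume (i). For small $\ve$ and $U$, inequality \eqref{pr} holds for all $(v,x)\in\gph S$ near $(0,\ox)$. Adding two such inequalities gives
$$
\la v-v',x-x'\ra\ge-\frac1{2\ve}\|x-x'\|^2.
$$
Consequently,
\begin{equation}\label{inj}
x+\ve v=x'+\ve v'\quad\Longrightarrow\quad x=x'\;\mbox{ and }\;v=v'.
\end{equation}
Thus $\Gamma:=P+\ve F$ is injective near $\oz$. By invariance of domain, it is a homeomorphism onto a neighborhood of $\ox$. Theorem~\ref{pvs1} shows that $G:=F\circ\Gamma^{-1}$ has an isolated zero at $\ox$. Lemma~\ref{env} gives $\ind(G,\ox)=1$. Hence $\kappa=1$, and (ii) follows.

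Assume (ii). Then $\ox$ is an isolated stationary point, and so it is the unique minimizer of $\ph$ over a small ball $\B_\gamma(\ox)$. By lower semicontinuity, the minimizers of $\ph-\la v,\cdot\ra$ over this ball exist and converge to $\ox$ as $v\to0$. For small $v$ they belong to $S(v)$, and so they coincide with the value of the localization. This is (iii).
\end{proof}

We turn to the setting of \cite{ms}, where no minimality is assumed. The nondegeneracy condition of \cite{ms} implies both \eqref{qc} and uniqueness of the multiplier.

\begin{theorem}{\bf(local uniqueness for CPWL compositions).}\label{cpwl}
Let $\psi=\theta\circ\Phi$, where $\theta$ is CPWL, $\Phi\in{\cal C}^2$, and \eqref{qc} holds. Suppose that exactly one $\bar\lm\in\partial\theta(\Phi(\ox))$ satisfies $\nabla\Phi(\ox)^*\bar\lm=\op$. Let $f$ be admissible and Fr\'echet differentiable at $\ox$. Then $S$ is Lipschitz-like around $(\ov,\ox)$ if and only if it has a Lipschitzian single-valued localization there.
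\end{theorem}
\begin{proof}
Only the ``only if'' part needs proof. Put $H:=\nabla^2\la\bar\lm,\Phi\ra(\ox)$, and let ${\cal K}:=N_{\partial\psi(\ox)}(\op)$ be the critical cone, which is polyhedral. By \cite[13.14 and 13.40]{rw} and uniqueness of the multiplier, the proto-derivative of $\partial\psi$ at $(\ox,\op)$ is $H+N_{\cal K}$. Hence $F':=F'(\oz;\cdot)$ is the normal map of the affine variational inequality
$$
v\in(\nabla f(\ox)+H)w+N_{\cal K}(w).
$$
As a blow-up of $F$, the mapping $F'$ is a quotient mapping. So the solution map of this inequality is Lipschitz-like around $(0,0)$. By \cite[Theorem~1]{dr96}, it is locally single-valued.

Thus $F'$ is injective near zero and has local degree $\pm1$ there. By positive homogeneity, $\|F'(h)\|\ge\delta\|h\|$ for some $\delta>0$. Since $F(\oz+h)=\ov+F'(h)+o(\|h\|)$, the straight-line homotopy shows that $F$ has the same local degree. Theorem~\ref{pvs1} applies with $\kappa=1$.
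\end{proof}

\section{KKT Systems and Full Stability in Composite Models}

We now allow the inner mapping to be only ${\cal C}^{1,1}$ and the outer function to be nonpolyhedral. Let $\theta$ be a proper, lower semicontinuous, convex function on $\R^m$, with proximal mapping $p$. Consider the canonically perturbed KKT system
\begin{equation}\label{kkt}
v_1=f(x)+\nabla\Phi(x)^*\lm,\qquad\lm\in\partial\theta(\Phi(x)+v_2).
\end{equation}
Denote its solution map by $S_{KKT}\colon(v_1,v_2)\mapsto(x,\lm)$, and fix $(\ox,\bar\lm)\in S_{KKT}(0)$. For $f=\nabla\ph_0$, this is the KKT system of the problem
\begin{equation}\label{cp}
\mbox{minimize }\;\ph_0(x)+\theta(\Phi(x)+v_2)-\la v_1,x\ra\;\mbox{ over }\;x\in\R^n.
\end{equation}
The point $\ox$ is a \emph{fully stable} local minimizer if, over some ball $\B_\gamma(\ox)$, the minimizer of \eqref{cp} is unique for small $v$ and equals $\ox$ for $v=0$, and both it and the optimal value are Lipschitz in $v$.

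Put $\bar u:=\Phi(\ox)+\bar\lm$ and
\begin{equation}\label{km}
F(x,u)=(F_1,F_2)(x,u):=\big(f(x)+\nabla\Phi(x)^*(u-p(u)),\;p(u)-\Phi(x)\big).
\end{equation}
We shall assume that $p$ is a superposition near $\bar u$. This holds if $\theta$ is a sum over disjoint blocks of variables, where each summand is an \emph{arbitrary} convex function of at most two variables or has a B-differentiable proximal mapping. CPWL functions and the indicator function of the semidefinite cone are summands of the second kind.

\begin{theorem}{\bf(Lipschitzian stability of KKT systems and full stability).}\label{kkt1}
Let $f$ be admissible at $\ox$, and let $\nabla\Phi$ and $p$ be superpositions near $\ox$ and $\bar u$, respectively.

{\bf(i)} $S_{KKT}$ is Lipschitz-like around $(0,(\ox,\bar\lm))$ if and only if the mapping \eqref{km} is coherently oriented at $(\ox,\bar u)$. In this case $S_{KKT}$ has a finite-valued localization.

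{\bf(ii)} Suppose in addition that $f=\nabla\ph_0$ and that $\ox$ is a local minimizer of \eqref{cp} for $v=0$. If the conditions in {\rm(i)} hold, then $S_{KKT}$ has a Lipschitzian single-valued localization and $\ox$ is fully stable.
\end{theorem}
\begin{proof}
The Lipschitz substitutions $u=\Phi(x)+v_2+\lm$ and $\lm=u-p(u)$ identify the solutions of \eqref{kkt} with those of $F(x,u)=v$. The mapping $F$ is admissible, so Theorem~\ref{main} gives (i). We prove (ii) in two steps.

\smallskip
\noindent{\bf Step 1:} \emph{The local degree of $F$ at $(\ox,\bar u)$ is $\pm1$.}

At a solution of \eqref{kkt}, convexity gives
$$
\theta(\Phi(x')+v_2)\ge\theta(\Phi(x)+v_2)+\la\lm,\Phi(x')-\Phi(x)\ra.
$$
The mappings $\nabla\ph_0$ and $\nabla\Phi$ are Lipschitz. Hence \eqref{pr} holds for $\ph=\ph_0+\theta(\Phi+v_2)$ and the vector $v_1$, with $\ve$ and $U$ common to all solutions near the reference one.

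We claim that $\Gamma(x,u):=(x+\ve F_1(x,u),F_2(x,u))$ is injective on a small ball around $(\ox,\bar u)$. By \eqref{inj}, two points with the same image have the same $x$ and the same value $v$ of $F$. The set $\{u\colon F(x,u)=v\}$ is a translate of the convex set of multipliers. Since the fibers of $F$ in the ball are discrete, the two points coincide.

So $\Gamma$ is a local homeomorphism, and $F\circ\Gamma^{-1}(\xi,b)=(G(\xi,b),b)$ for a continuous mapping $G$. The homotopy $(G(\xi,sb),b)$, $0\le s\le1$, shows that its local degree equals that of $G(\cdot,0)$ at $\ox$. This degree is one by Lemma~\ref{env}. Theorem~\ref{main} now gives a Lipschitzian single-valued localization $v\mapsto(x(v),\lm(v))$.

\smallskip
\noindent{\bf Step 2:} \emph{The point $\ox$ is fully stable.}

The multiplier set at $\ox$ is convex and has $\bar\lm$ as an isolated point, so it equals $\{\bar\lm\}$. Its recession cone is the left-hand side of \eqref{qc}. Thus \eqref{qc} holds, and it persists at nearby feasible points of nearby problems.

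Let $v^k\to0$, and let $x_k\to\ox$ be local minimizers of the corresponding problems \eqref{cp}. They have multipliers $\lm_k$ by \cite[10.6]{rw}. These multipliers are bounded, since otherwise a limit of $\lm_k/\|\lm_k\|$ would violate \eqref{qc}. Hence $\lm_k\to\bar\lm$, and so
\begin{equation}\label{ident}
x_k=x(v^k)\quad\mbox{for large }k.
\end{equation}
Taking $v^k=0$ shows that $\ox$ is the unique minimizer of the unperturbed problem over some ball $\B_\gamma(\ox)$.

The mapping $z(v):=\Phi(x(v))+v_2$ is Lipschitz, and the subgradients $\lm(v)\in\partial\theta(z(v))$ are bounded. So $\theta(z(v))$ is Lipschitz, and so is the objective value at $x(v)$. By comparison with this value and lower semicontinuity, the minimizers of \eqref{cp} over $\B_\gamma(\ox)$ converge to $\ox$ as $v\to0$. By \eqref{ident}, they equal $x(v)$ for small $v$.
\end{proof}

For smooth $f$ and $\Phi$ and a separable outer function, minimality is not needed and the criterion becomes finite.

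\begin{corollary}{\bf(arbitrary separable convex outer functions).}
Let $f\in{\cal C}^1$, $\Phi\in{\cal C}^2$, and $\theta(z)=\sum_j\theta_j(z_j)$. Let $\alpha_j$ and $\beta_j$ be the least and greatest limiting derivatives at $\bar u_j$ of the proximal mapping $p_j$ of $\theta_j$. Then the following are equivalent.

{\bf(i)} $S_{KKT}$ is Lipschitz-like around $(0,(\ox,\bar\lm))$.

{\bf(ii)} $S_{KKT}$ has a Lipschitzian single-valued localization there.

{\bf(iii)} The determinants of the matrices
$$
M(D):=\begin{pmatrix}\nabla f(\ox)+\nabla^2\la\bar\lm,\Phi\ra(\ox)&\;\nabla\Phi(\ox)^*(I-D)\\-\nabla\Phi(\ox)&D\end{pmatrix}
$$
have the same nonzero sign for all $D={\rm diag}(d_j)$ with $d_j\in\{\alpha_j,\beta_j\}$.
\end{corollary}
\begin{proof}
The limiting Jacobians of \eqref{km} are the matrices $M(D)$ with $d_j\in\overline\nabla p_j(\bar u_j)$ chosen independently. Hence (i)$\Rightarrow$(iii) by Theorem~\ref{kkt1}(i). Each $d_j$ enters only one column, so $\det M(D)$ is affine in each $d_j$. Under (iii), it therefore does not vanish on $\prod_j[\alpha_j,\beta_j]$. The corresponding matrices form the Clarke generalized Jacobian of $F$, and the inverse function theorem of \cite{cl} gives (ii). Implication (ii)$\Rightarrow$(i) is immediate.
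\end{proof}

\section{Conclusions}

For systems with superposition data, the Lipschitz-like property is equivalent to a sign condition on determinants and forces solutions to be isolated. Uniqueness then reduces to computing one local degree. In this class, directional differentiability and definability are not needed for the degree approach to tilt stability, full stability, and local uniqueness.

The structural assumption is used throughout Section~3. We make no claim for arbitrary Lipschitz functions of three or more variables, or for Lipschitz functions of two variables whose arguments are not B-differentiable. In particular, the conjecture of \cite{dmn} is not proved here for general prox-regular functions. We also do not know whether a Lipschitz-like system with a smooth base and an arbitrary convex potential must have isolated solutions.

\end{document}
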